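\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{\indent Theorem}
\newtheorem{Lemma}{\indent Lemma}
\newcommand{\Proof}{\noindent P\ r\ o\ o\ f. }
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\tD}{\widetilde D}

\begin{document}

\title{\textbf{Berry--Esseen Bound and Central Limit Theorems for the Symmetric Kullback--Leibler Divergence on Large and Infinite Alphabets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
Rojas and Logachov proved a Central Limit Theorem (CLT) for the plug-in estimator of the symmetric Kullback--Leibler (KL) divergence between two fixed distributions on a finite alphabet. We prove a Berry--Esseen bound, for this estimator and for a bias-corrected one, that holds for every pair of distributions on a finite or countable alphabet. It covers rare letters and close or equal distributions, and its constant depends only on the balance of the two samples. We also find necessary and sufficient conditions for the CLT centred at the true divergence, on infinite and on growing alphabets, and we give a studentized version. When the probabilities are comparable and the divergence is of order one, the plug-in CLT holds exactly for alphabets of size $o(\sqrt n)$, while the corrected estimator reaches order $n/\ln n$.
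\end{abstract}

{\small\textbf{\textit{Keywords---}} Symmetric KL divergence, Berry--Esseen bound, countable alphabets, Stein's method.}

\section{Introduction}

The Kullback--Leibler divergence \cite{KL} measures how far one probability distribution is from another. When neither distribution is the natural reference, one adds the divergences in the two directions. For distributions $\p=(p_j)$ and $\q=(q_j)$ on an alphabet $\mathcal X=\{a_1,a_2,\dots\}$ with $r$ letters, $2\le r\le\infty$, this gives the Jeffreys divergence \cite{Jef}
$$
D:=\mathcal D^{sym}_{KL}(\p\|\q)=\sum_j(p_j-q_j)\ln\frac{p_j}{q_j}.
$$
In credit scoring and drift monitoring it is called the information value or the population stability index. In such applications there may be many categories, some of them rare, and the two distributions are often close. We study the normal approximation in these situations.

We use the sampling model of \cite{RL}. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ in $\mathcal X\times\{0,1\}$, with $\PP(Y_i=1)=\pi\in(0,1)$. The law of $X_i$ is $\p$ given $Y_i=1$ and $\q$ given $Y_i=0$. Put
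$$
n_y:=\sum_{i}\I(Y_i=y),\quad N_{j,y}:=\sum_{i}\I(X_i=a_j,Y_i=y),\quad
\hat p_j:=\frac{N_{j,1}}{n_1},\quad \hat q_j:=\frac{N_{j,0}}{n_0},
$$
and $N_j:=(N_{j,0},N_{j,1})$. The plug-in estimator is
\begin{equation}\label{plug}
\widehat D_n:=\sum_j(\hat p_j-\hat q_j)\ln\frac{\hat p_j}{\hat q_j},
\end{equation}
with the value $+\infty$ if some count $N_{j,y}$ vanishes. The main theorem of Rojas and Logachov \cite{RL} says that $\sqrt n(\widehat D_n-D)$ has a normal limit $\Phi_{0,\sigma^2}$ when $r<\infty$ and the positive vectors $\p,\q$ are fixed. Writing $\Var_\p c_j:=\sum p_jc_j^2-(\sum p_jc_j)^2$, the variance is
$$
\sigma^2=\frac{\Var_\p b(p_j,q_j)}{\pi}+\frac{\Var_\q b(q_j,p_j)}{1-\pi},\qquad b(u,v):=1+\ln\frac uv-\frac vu .
$$
(The formula printed in \cite{RL} contains superfluous sums over $i$, and omits the factors $1/\pi$, $1/(1-\pi)$ in the terms that come from the denominators $n_1,n_0$.) The limit is degenerate when $\p=\q$, and \eqref{plug} is never finite when $r=\infty$.

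We work with two estimators that are always finite. The first, $\overline D_n$, is the sum \eqref{plug} with every zero count replaced by $e^{-1}$ under the logarithm only. It equals $\widehat D_n$ whenever $\widehat D_n<\infty$. For the second, let $h:=\lfloor\min(n_0,n_1)/2\rfloor$, $k:=h-1$, and
$$
\ell(u):=\sum_{v=1}^k\frac{(1-u)^v}{v},\qquad L_\nu(x):=\sum_{v=1}^k\frac{(\nu-x)_v}{v\,(\nu)_v},
$$
where $(x)_v=x(x-1)\cdots(x-v+1)$. Define
\begin{equation}\label{corr}
\tD_n:=\sum_j\Big\{\hat p_j\big(L_{n_0}(N_{j,0})-L_{n_1-1}(N_{j,1}-1)\big)+\hat q_j\big(L_{n_1}(N_{j,1})-L_{n_0-1}(N_{j,0}-1)\big)\Big\}.
\end{equation}
This is the series construction of Zhang and Grabchak \cite{ZG}, except that we cut all the series at one common order $k$. Let $\PP_Y,\E_Y,\Var_Y$ denote conditioning on the labels $Y_i$. The formula for binomial factorial moments gives, term by term,
\begin{equation}\label{mean}
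\E_Y\tD_n=D^{(k)}:=\sum_j(p_j-q_j)\big(\ell(q_j)-\ell(p_j)\big).
\end{equation}
In particular, $\tD_n$ is unbiased when $\p=\q$.

A \emph{half-sample} is a set $A$ of indices that contains exactly $h$ indices with each label. Let $\tD_A$ be \eqref{corr} computed from $A$, with the same $k$. Following Wang and Lindsay \cite{WL}, see also \cite{XZS}, we estimate $\Var_Y\tD_n$ without bias by
$$
V_n:=\tD_n^2-\operatorname{ave}\tD_A\tD_B,
$$
where the average is over all pairs of disjoint half-samples. The values of $\overline D_n,\tD_n,V_n$ when $\min(n_0,n_1)<6$, and of a ratio with denominator $\sqrt{V_n}$ when $V_n\le0$, may be chosen arbitrarily.

For a fixed finite alphabet, asymptotic normality of estimators of $D$ is also proved in \cite{ZG,BL,Gl,Ba}, and \cite{Ba} discusses the chi-square limit at $\p=\q$. The general theory of \cite{SGK} requires weak convergence of the normalized density estimate in a weighted $L^2$ space, which fails for empirical frequencies on an infinite alphabet. For large alphabets, \cite{Bu,HJW} give minimax rates for the KL divergence rather than limit laws. For entropy, a CLT on growing alphabets is due to Paninski \cite{Pan}, and Yu and Miao \cite{YM} obtain Berry--Esseen rates slower than $n^{-1/4}$ under tail conditions. Normal approximation for general sums of functions of cell counts goes back at least to \cite{Mor}; see \cite{Mir} for several samples and infinitely many cells. That theory is aimed at schemes in which all cell probabilities tend to zero.

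Theorem~\ref{t.1} below is a finite-sample bound with no assumption on $\p$, $\q$ or $r$. Theorem~\ref{t.2} justifies studentization. Theorems~\ref{t.3} and~\ref{t.4} give necessary and sufficient conditions for the CLT centred at $D$. We are not aware of earlier results of this kind for the symmetric KL divergence.

The normal approximation uses resampling differences and second-order Poincar\'e estimates as in \cite{Cha,LRP}, a Mehler-type formula as in \cite{LPS}, and the monotonicity argument of Shao and Zhang \cite{SZ}. What is specific to our problem is that the second differences of both estimators have fixed signs and an explicit order of magnitude at all values of the counts, including zero. The same quantity therefore bounds the approximation error from above and the variance from below.

\section{Main results}

Fix $\kappa\in(0,1/2]$ and consider labels for which
\begin{equation}\label{bal}
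\min(n_0,n_1)\ge\max(\kappa n,6).
\end{equation}
Then $k\ge2$ and $\kappa n/4\le k\le n/4$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$ unless stated otherwise.

In the limit theorems $\pi$ is fixed, $\kappa=\min(\pi,1-\pi)/2$, and the labels for all $n$ are taken from one sequence. Almost surely $n_1/n\to\pi$, and \eqref{bal} holds for large $n$. We prove convergence under $\PP_Y$ for such label sequences; convergence under $\PP$ follows by integration.

Put $\lambda_{j,1}:=np_j$, $\lambda_{j,0}:=nq_j$, $\lambda_j:=(\lambda_{j,0},\lambda_{j,1})$, and
$$
\rho(x_0,x_1):=\frac{1+x_0+x_1}{1+\min(x_0,x_1)},\qquad \delta:=\frac1n\sup_j\rho(\lambda_j),
$$
$$
\omega_j:=\frac{1+\lambda_{j,0}+\lambda_{j,1}}{n}\sum_{y=0,1}\frac{\lambda_{j,y}}{(1+\lambda_{j,y})^2},\qquad \Omega^2:=\sum_j\omega_j^2 .
$$
For a statistic $F$, let $\tau^2(F):=\sum_i\Var_Y\E_Y(F|X_i)$ be the variance of its linear part. It is computed for $\tD_n$ in Lemma~\ref{l.6}. Let $d(F)$ be the Kolmogorov distance between the law of $(F-\E_YF)/\sqrt{\Var_YF}$ under $\PP_Y$ and $\Phi_{0,1}$. Finally, for positive $\p,\q$ let
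$$
\chi^2:=\sum_j(p_j-q_j)^2\Big(\frac1{p_j}+\frac1{q_j}\Big),\qquad\text{so that }\ D\le\chi^2 .
$$

\begin{Theorem}(\textbf{Berry--Esseen Bound})\label{t.1}
Assume \eqref{bal}. Let $F$ be $\overline D_n$ or $\tD_n$, with $s^2:=\Var_YF>0$ and $\tau:=\tau(F)$. For all $\p,\q$ on any finite or countable alphabet,
\begin{equation}\label{BE}
d(F)\lesssim\frac{\delta}{s},\qquad s^2+\delta^2\asymp\tau^2+\Omega^2+\delta^2 .
\end{equation}
In particular, if $q_j/\Lambda\le p_j\le\Lambda q_j$ for all $j$, then
\begin{equation}\label{BEa}
d(F)\lesssim\Lambda\Big(\sum_j\min(1,np_j)^2\Big)^{-1/2}.
\end{equation}
If in addition $p_j,q_j\ge1/n$ for all $j$, then
\begin{equation}\label{BEb}
d(F)\lesssim\frac{\Lambda}{\sqrt{r+nD}} .
\end{equation}
\end{Theorem}

\Proof At most two letters have $\max(p_j,q_j)>2/3$, and always $\omega_j\le2\delta$. So Lemma~\ref{l.5} gives the second relation in \eqref{BE}. By Lemma~\ref{l.4},
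$$
d(F)\lesssim\frac{\delta\sqrt{\tau^2+\Omega^2}}{s^2}\lesssim\frac{\delta\sqrt{s^2+\delta^2}}{s^2}.
$$
This proves the first relation for $s\ge\delta$, and for $s<\delta$ it is trivial. Since $d(F)\le1$, we also have
$$
d(F)\lesssim\frac{\delta}{\sqrt{s^2+\delta^2}}\lesssim\frac{\delta}{\sqrt{\tau^2+\Omega^2}}.
$$
The condition on the ratios gives $n\delta\le1+\Lambda$. Now \eqref{BEa} follows from $2n\omega_j\ge\min(1,np_j)$, and \eqref{BEb} follows from \eqref{dense} in Lemma~\ref{l.6}. \QED

For a fixed positive pair $\p\ne\q$ on a finite alphabet, \eqref{BEb} has the classical order $n^{-1/2}$. For uniform $\p=\q$, \eqref{BEa} gives asymptotic normality whenever $r\to\infty$ and $r=o(n^2)$.

The order in \eqref{BEb} cannot be improved. Indeed, fix $r$ and let $\p,\q$ tend to the uniform law with $n\pi(1-\pi)D\to\theta$. Then $n\pi(1-\pi)\overline D_n$ has the classical noncentral limit $\chi^2_{r-1}(\theta)$. The skewness of this law is of order $(r+\theta)^{-1/2}$, and by the one-term Edgeworth expansion so is its distance from the family of normal laws.

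\medskip
From now on $s_n^2:=\Var_Y\tD_n$ and $\tau_n:=\tau(\tD_n)$.

\begin{Theorem}(\textbf{Studentized Central Limit Theorem})\label{t.2}
Let $\mathcal X,\p,\q$ depend on $n$ in any way such that $\delta/s_n\to0$ a.s. Then $V_n/s_n^2\to1$ in probability, and
$$
\frac{\tD_n-D^{(k)}}{\sqrt{V_n}}\tod\Phi_{0,1}.
$$
\end{Theorem}

\Proof By Theorem~\ref{t.1} it suffices to prove the first claim. We use two independent randomizations, as Hoeffding \cite{Hoe} did for permutation tests. The labels are fixed throughout.

The average of $\tD_A$ over all half-samples is $\tD_n$. Indeed, the average of its $j$th summand is a function of $N_j$ with the same expectation as the $j$th summand of \eqref{corr} for all $p_j,q_j$, and the binomial family is complete.

Let $(A_t,B_t)$, $1\le t\le4$, be independent uniformly chosen pairs of disjoint half-samples, independent of the data. Put
$$
\zeta=(\zeta_1,\zeta_2):=s_n^{-1}\big(\tD_{A_1}-\tD_{A_2},\ \tD_{B_1}-\tD_{B_2}\big),\qquad\Theta:=-\tfrac12\zeta_1\zeta_2,
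$$
and define $\zeta',\Theta'$ in the same way from $t=3,4$. Given the data, $\Theta$ and $\Theta'$ are i.i.d.\ with mean $V_n/s_n^2$. Estimators computed from fixed disjoint half-samples are independent, so $\E_Y\Theta=1$.

We apply Lemma~\ref{l.4} conditionally on the eight half-samples. By Lemma~\ref{l.6} and \eqref{BE}, the quantity $S$ in that lemma satisfies $S\lesssim s_n$ for large $n$. Hence $\E_Y\Theta^2\lesssim\E_Y|\zeta|^4\lesssim1$.

For fixed half-samples $A,A'$,
$$
\Cov_Y(\tD_A,\tD_{A'})=\Var_Y\E_Y(\tD_A\,|\,X_i,\ i\in A\cap A').
$$
This depends only on the numbers of indices with each label in $A\cap A'$. Adding an index $i$ changes it by at most $\E_Y(\Delta_i\tD_A)^2$, in the notation of Section~3. By Lemma~\ref{l.4} and symmetry, this is $O(s_n^2/n)$. For independent uniform $A,A'$, the two overlap numbers are hypergeometric with variances at most $n$. So the covariance differs from its mean by $O(s_n^2/\sqrt n)$ in $L^2$. In the conditional covariance of a coordinate of $\zeta$ with a coordinate of $\zeta'$, four such terms occur and their means cancel. This conditional covariance therefore tends to zero in probability.

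Fix $u,u'\in\mathbb R^2$ and let $v$ be the variance of $u\cdot\zeta+u'\cdot\zeta'$ given the half-samples. The conditional expectation of $\exp\{\mathrm i(u\cdot\zeta+u'\cdot\zeta')\}$ is $e^{-v/2}+o(1)$, uniformly in the half-samples. For $v\ge\varepsilon$ this follows from Lemma~\ref{l.4}, since $v$ is bounded; for $v<\varepsilon$ both quantities are within $\varepsilon$ of $1$. Up to a term that vanishes in probability, $v$ is the sum of the conditional variances of $u\cdot\zeta$ and $u'\cdot\zeta'$, and these are independent random variables. Thus every subsequential limit law of the tight sequence $(\zeta,\zeta')$ is a product law.

Let $\Theta_M$ denote $\Theta$ truncated at $\pm M$. We obtain
$$
\Var_Y\E_Y(\Theta_M|X_1,\dots,X_n)=\Cov_Y(\Theta_M,\Theta'_M)\to0 .
$$
Since $\E_Y|\Theta-\Theta_M|\lesssim1/M$, letting $M\to\infty$ gives $\E_Y|V_n/s_n^2-1|\to0$. \QED

We turn to centring at $D$. By Lemma~\ref{l.6}, $\sigma^2$ is finite exactly when $\chi^2$ is finite. Define
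$$
T(\varepsilon):=\sum_j(p_j-q_j)\ln\frac{\min(p_j,\varepsilon)}{\min(q_j,\varepsilon)} .
$$

\begin{Theorem}(\textbf{Central Limit Theorem on Countable Alphabets})\label{t.3}
Let $\p,\q$ be fixed and positive, with $r\le\infty$ and $\chi^2<\infty$.

(i) If $\p\ne\q$, then $\sqrt n(\tD_n-D)\tod\Phi_{0,\sigma^2}$ if and only if
\begin{equation}\label{tail}
T(\varepsilon)=o(\sqrt\varepsilon)\quad\text{as }\varepsilon\to0 .
\end{equation}

(ii) Suppose that \eqref{tail} holds, and that $\p\neq\q$ or $r=\infty$. Then $(\tD_n-D)/\sqrt{V_n}\tod\Phi_{0,1}$. In particular, this holds for every $\p=\q$ with infinite support.
\end{Theorem}

\Proof Let $\p\ne\q$. In the notation of Lemma~\ref{l.6}, $|b_k|\le|b|$ and $b_k\to b$. Hence $n\tau_n^2\to\sigma^2>0$ by dominated convergence. Next,
$$
n\omega_j\le\sum_y\Big(\sqrt{\lambda_{j,y}}+\frac{\lambda_{j,1-y}}{\sqrt{\lambda_{j,y}}}\Big),\qquad\text{so}\qquad
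n\omega_j^2\lesssim p_j+q_j+\frac{p_j^2}{q_j}+\frac{q_j^2}{p_j}.
$$
The last expression is summable, and $n\omega_j^2\to0$ for each $j$. Thus $n\Omega^2\to0$, and $ns_n^2\to\sigma^2$ by Lemma~\ref{l.5}. Also
$$
\frac{\rho(\lambda_j)}{\sqrt n}\le\frac1{\sqrt n}+\frac{\max(p_j,q_j)}{\sqrt{\min(p_j,q_j)}}.
$$
The left side tends to zero for each $j$, and the last fraction tends to zero as $j\to\infty$. Hence $\sqrt n\,\delta\to0$. Theorems~\ref{t.1} and~\ref{t.2} give
\begin{equation}\label{centred}
\sqrt n(\tD_n-D^{(k)})\tod\Phi_{0,\sigma^2},\qquad nV_n\to\sigma^2\ \text{ in probability}.
\end{equation}
Since $-\ell'(t)=(1-(1-t)^k)/t$, Tonelli's theorem yields
\begin{equation}\label{bias}
D-D^{(k)}=\sum_j(p_j-q_j)\int_{q_j}^{p_j}\frac{(1-t)^k}{t}\,dt=\int_0^1k(1-u)^{k-1}T(u)\,du .
\end{equation}
The function $T$ is nondecreasing, $0\le T\le D$, and $\int_0^1k(1-u)^{k-1}\sqrt u\,du\le k^{-1/2}$. So \eqref{tail} implies $D-D^{(k)}=o(n^{-1/2})$. This proves sufficiency in (i), and also (ii) for $\p\ne\q$.

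Conversely, \eqref{bias} is at least $(1-1/n)^kT(1/n)\ge T(1/n)/2$. Therefore
$$
\sqrt n(\tD_n-D)\le\sqrt n(\tD_n-D^{(k)})-\tfrac12\sqrt n\,T(1/n).
$$
If the left side has the same limit as in \eqref{centred}, then $\sqrt n\,T(1/n)\to0$. Monotonicity gives \eqref{tail}.

Finally, let $\p=\q$ and $r=\infty$. Then $D=D^{(k)}=0$, $n\delta\le2$ and $n\Omega\to\infty$. By \eqref{BE}, Theorem~\ref{t.2} applies. \QED

For example, suppose that $p_j$ and $q_j$ are of order $j^{-\alpha}$ and $|p_j-q_j|$ is of order $j^{-\alpha-\beta}$, with $\alpha>1$ and $\beta\ge0$. Then $T(\varepsilon)$ is of order $\varepsilon^{(\alpha+2\beta-1)/\alpha}$, so the CLT in (i) holds exactly when $\alpha+4\beta>2$.

Part (i) of the next theorem determines the exact range of validity of the CLT of \cite{RL}.

\begin{Theorem}(\textbf{Central Limit Theorem on Growing Alphabets})\label{t.4}
Let $r<\infty$ and the positive vectors $\p,\q$ depend on $n$. Put $\mu:=\min_j\min(p_j,q_j)$.

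(i) Let $\p\ne\q$. Then $\sqrt n(\widehat D_n-D)/\sigma\tod\Phi_{0,1}$ if and only if
\begin{equation}\label{cond}
\sum_j\big[(1-\pi p_j)^n+(1-(1-\pi)q_j)^n\big]\to0\quad\text{and}\quad
Q:=\sum_j\Big(\frac{p_j}{q_j}+\frac{q_j}{p_j}\Big)=o(\sigma\sqrt n).
\end{equation}
If the ratios $p_j/q_j$ are bounded away from $0$ and $\infty$, the second condition is equivalent to $r^2=o(nD)$.

(ii) Suppose that $n\mu\to\infty$ and $\liminf\, \min(\pi,1-\pi)\,n\mu/\ln r>1$. Then $(\tD_n-D)/s_n\tod\Phi_{0,1}$ if and only if $r+nD\to\infty$. In that case also $(\tD_n-D)/\sqrt{V_n}\tod\Phi_{0,1}$.
\end{Theorem}

\Proof (i) The first sum in \eqref{cond} is the expected number $m$ of vanishing counts. The indicators of these events are pairwise negatively correlated. By the second moment inequality,
$$
\frac m{1+m}\le\PP(\widehat D_n=\infty)\le m .
$$
So the first condition is necessary, and we assume it from now on. It implies $n\mu\to\infty$.

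When both counts of the letter $a_j$ are positive, put
$$
t_j:=\ln\frac{\hat p_jq_j}{\hat q_jp_j},\qquad
R_j:=\hat p_j(e^{-t_j}-1+t_j)+\hat q_j(e^{t_j}-1-t_j)\ge0 .
$$
Otherwise put $R_j:=0$. Let $R:=\sum_jR_j$. On $\{\widehat D_n<\infty\}$ a direct calculation gives
$$
\widehat D_n-D=\mathcal L+R,\qquad
\mathcal L:=\sum_j\big[(\hat p_j-p_j)b(p_j,q_j)+(\hat q_j-q_j)b(q_j,p_j)\big].
$$
We set $\mathcal L=0$ on the event, of vanishing probability, where \eqref{bal} fails.

\emph{Sufficiency.} Let $Z_j$ be the variable \eqref{Zdef} for the full sample. For positive counts, the ratios $\hat p_j/p_j$, $\hat q_j/q_j$ and their inverses are $O(Z_j)$. Hence
$$
R_j\le(\hat p_j+\hat q_j)t_j^2e^{|t_j|}\lesssim Z_j^5(p_j+q_j)\Big[\Big(\frac{\hat p_j}{p_j}-1\Big)^2+\Big(\frac{\hat q_j}{q_j}-1\Big)^2\Big].
$$
The Cauchy--Schwarz inequality and \eqref{mom} give $\E_YR\lesssim Q/n$. Under $\PP_Y$, $\mathcal L$ is a sum of $n$ independent centred variables bounded by $CQ/n$, and its variance is $(1+o(1))\sigma^2/n$. If $Q=o(\sigma\sqrt n)$, the theorems of Lindeberg and Slutsky give the CLT.

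\emph{Necessity.} Suppose that the CLT holds. The variables $\sqrt n\mathcal L/\sigma$ are centred and bounded in $L^2$, so $(\sqrt n/\sigma)(\mathcal L,R)$ is tight. In any subsequential limit, the first coordinate has mean zero, the sum of the coordinates has mean zero, and the second coordinate is nonnegative. Hence $\sqrt nR/\sigma\to0$ in probability. It remains to show that $R\gtrsim Q/n$ with probability bounded away from zero.

Let $q_j\le\min(p_j,1/2)$. Given $N_{j,1}\ge1$, the conditions $1\le N_{j,0}\le2nq_j$ and $|t_j|\le\varepsilon(nq_j)^{-1/2}$ leave at most $1+4\varepsilon\sqrt{nq_j}$ values for $N_{j,0}$. Each has binomial probability $O((nq_j)^{-1/2})$. Fix a small $\varepsilon$ depending only on $\kappa$. For large $n$, uniformly in $j$, with $\PP_Y$-probability at least $1/2$ both counts are positive, $\hat p_j\ge p_j/2$ and $|t_j|>\varepsilon(nq_j)^{-1/2}$. Since $e^{-t}-1+t\gtrsim\min(t^2,1)$, on this event
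$$
R_j\gtrsim\frac1n\Big(\frac{p_j}{q_j}+\frac{q_j}{p_j}\Big).
$$
The same holds when $p_j\le\min(q_j,1/2)$. At most one letter is left out, and it contributes at most $5/2$ to $Q\ge4$. A weighted average of indicators of events of probability at least $1/2$ is at least $1/4$ with probability at least $1/3$. Thus $\PP_Y(R\ge cQ/n)\ge1/3$, and the second condition in \eqref{cond} follows.

For bounded ratios, $Q$ is of order $r$, and $\sigma^2$, $\chi^2$, $D$ are of the same order. This gives the last assertion of (i).

(ii) The assumptions imply $k\mu-\frac12\ln r\to\infty$. For large $n$ we have $n\mu\ge1$, so $\rho(\lambda_j)\le2n\omega_j$. The first equality in \eqref{bias} gives
\begin{equation}\label{bias2}
0\le D-D^{(k)}\le\frac{e^{-k\mu}}{k}\sum_j\frac{|p_j-q_j|}{\min(p_j,q_j)}\lesssim e^{-k\mu}\sqrt r\,\Omega=o(\Omega).
\end{equation}
If $n\delta>3$, the letter that attains $\delta$ shows that $\chi^2\ge\mu(n\delta-2)^2\ge\mu(n\delta)^2/9$. Using \eqref{dense} in this case and in the case $n\delta\le3$, we get
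$$
\frac{\delta^2}{\tau_n^2+\Omega^2}\lesssim\frac1{n\mu}+\frac1{r+nD}.
$$
If $r+nD\to\infty$, then \eqref{BE} gives $\delta=o(s_n)$ and $\Omega\lesssim s_n$. Both limit laws follow from \eqref{bias2} and Theorems~\ref{t.1} and~\ref{t.2}.

Suppose instead that $r+nD$ is bounded along a subsequence. Since $n\mu\to\infty$, along it $\max_j|p_j/q_j-1|\to0$. So eventually some letter has $\max(p_j,q_j)\le2/3$, and Lemma~\ref{l.5} gives $s_n\gtrsim1/n$. With probability tending to one, all counts are positive and $\max_j\rho(N_j)\le C$. On this event, \eqref{close} gives
$$
\tD_n\ge\widehat D_n-Cr/n\ge-Cr/n .
$$
Thus $(\tD_n-D)/s_n$ is bounded below by a constant with probability tending to one. It cannot converge to $\Phi_{0,1}$. \QED

Suppose, for instance, that all $p_j,q_j$ are of order $1/r$. If $D$ is of order one, the plug-in CLT holds exactly when $r=o(\sqrt n)$. The studentized CLT for $\tD_n$ holds whenever $r\to\infty$ and $r$ is at most a small multiple of $n/\ln n$, whatever the value of $D\ge0$. The necessity statements above concern the named estimators; they are not lower bounds for all estimators.

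\section{Auxiliary results}

In this section the labels are fixed and satisfy \eqref{bal}. We drop the subscript $Y$ and identify $a_j$ with $j$. The variables $X_1,\dots,X_n$ are then independent.

We call $\overline D_n$, $\tD_n$ and the $\tD_A$ \emph{basic statistics}. Each is a sum over $j$ of a function $f$ of the two counts of the letter $j$ in a set of indices. This set contains $\nu_y\asymp n$ indices with label $y$. The function $f(x)$, $x=(x_0,x_1)$, is defined for integers $0\le x_y\le\nu_y$, and $f(0,0)=0$. In particular, basic statistics are bounded.

Let $\nabla$ be the forward difference, and $\nabla_y$ the forward difference in $x_y$. Put
$$
e_{yz}(x):=\frac{1+x_0+x_1}{n(1+x_y)(1+x_z)},\qquad y,z\in\{0,1\}.
$$
Directly from the definitions,
\begin{equation}\label{ee}
(1+\lambda_{j,z})\,e_{yz}(\lambda_j)\le\delta,\qquad\sum_{y,z}\lambda_{j,y}\lambda_{j,z}\,e_{yz}(\lambda_j)^2=\omega_j^2 .
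\end{equation}

\begin{Lemma}\label{l.1}
For every basic statistic, wherever the differences are defined,
\begin{equation}\label{diff}
|\nabla_yf(x)|\lesssim\rho(x)/n,\qquad(-1)^{y+z}\nabla_y\nabla_zf(x)\asymp e_{yz}(x).
\end{equation}
The functions $\bar f$ and $\tilde f$ of $\overline D_n$ and $\tD_n$ satisfy
\begin{equation}\label{close}
|\bar f(x)-\tilde f(x)|\lesssim\rho(x)/n .
\end{equation}
\end{Lemma}

\Proof In all cases
$$
f(x)=\sum_y\frac{B_y(x_y)+x_yM_{1-y}(x_{1-y})}{\nu_y}.
$$
For $\overline D_n$ we have $M_y(m)=\ln(\nu_y/\max(m,e^{-1}))$ and $B_y(m)=-mM_y(m)$. For the other statistics, $M_y=L_{\nu_y}$ and $B_y(m)=-mL_{\nu_y-1}(m-1)$. Both \eqref{diff} and \eqref{close} follow by substitution from
\begin{equation}\label{MB1}
-\nabla M_y(m)\asymp\nabla^2B_y(m)\asymp\frac1{1+m},\qquad\nabla^2M_y(m)\asymp\frac1{(1+m)^2},
\end{equation}
and, with $w:=\ln(\nu_y/(1+m))$,
\begin{equation}\label{MB2}
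M_y(m)=w+O\Big(\frac1{1+m}\Big),\qquad B_y(m)=-mw+O(1),\qquad\nabla B_y(m)=-w+O(1).
\end{equation}
For $\overline D_n$ these relations are elementary. Note that $\nabla^2M_y(0)=1-\ln2>0$.

For the other statistics, consider $\nu$ items of which $k$ are marked, where $k\le\nu\le n$. Let $\eta_m$ be the number of marked items among $m$ drawn without replacement. Then
$$
\PP(\eta_m=0)=\frac{(\nu-m)_k}{(\nu)_k}\le(1-k/n)^m .
$$
We have
$$
\frac{(\nu-m)_v-(\nu-m-1)_v}{v\,(\nu)_v}=\frac{(\nu-m-1)_{v-1}}{(\nu)_v}
=\frac1{m+1}\Big[\frac{(\nu-m-1)_{v-1}}{(\nu)_{v-1}}-\frac{(\nu-m-1)_v}{(\nu)_v}\Big].
$$
Sum over $v$, and then use $\PP(\eta_m=0)-\PP(\eta_{m+1}=0)=\PP(\eta_{m+1}=1)/(m+1)$. This gives
$$
-\nabla L_\nu(m)=\frac{\PP(\eta_{m+1}\ge1)}{m+1},\qquad\nabla^2L_\nu(m)=\frac{\PP(\eta_{m+2}\ge2)}{(m+1)(m+2)}.
$$
For $B(m):=-mL_\nu(m-1)$ it follows that
$$
\nabla B(m)=-L_\nu(m)+\PP(\eta_m\ge1),\qquad\nabla^2B(m)=\frac{\PP(\eta_{m+1}\ge1)+\PP(\eta_{m+1}=1)}{m+1}.
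$$
Both $\PP(\eta_{m+1}\ge1)$ and $\PP(\eta_{m+2}\ge2)$ are at least $k(k-1)/n^2\gtrsim1$, which proves \eqref{MB1}. Since $L_\nu(\nu)=0$,
$$
L_\nu(m)=\sum_{v=m+1}^{\nu}\frac{1-\PP(\eta_v=0)}{v}=\ln\frac{\nu}{1+m}+O\Big(\frac1{1+m}\Big),
$$
and \eqref{MB2} follows. \QED

For Lemmas~\ref{l.2}--\ref{l.4}, fix at most eight basic statistics $F_t$, with functions $f_t$ and index sets $I_t$, and numbers $|c_t|\le1$. Put
$$
G:=\sum_tc_t(F_t-\E F_t),\qquad S^2:=\Omega^2+\sum_t\tau^2(F_t).
$$
Let $X'$ be an independent copy of $X=(X_1,\dots,X_n)$, and let $W_i:=(X_i,X_i')$. We write $j\in W_i$ when $j\in\{X_i,X_i'\}$. For a function $H$ of $X$, let $\Delta_iH:=H-H^i$, where $H^i$ is $H$ with $X_i$ replaced by $X_i'$.

Let $N^t_{j,y}$ be the counts in $I_t$, and $N^{t,i}_{j,y}$ the counts in $I_t\setminus\{i\}$. Define
\begin{equation}\label{Zdef}
Z_j:=\max_{t,y}\max\Big(\frac{1+N^t_{j,y}}{1+\lambda_{j,y}},\frac{1+\lambda_{j,y}}{1+N^t_{j,y}}\Big),
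\end{equation}
$$
K_j:=1+\sum_y\frac{\#\{i:Y_i=y,\ j\in W_i\}}{1+\lambda_{j,y}},\qquad
\xi^i_{j,y}:=\lambda_{j,y}+\sum_t\big(N^{t,i}_{j,y}-\E N^{t,i}_{j,y}\big)^2 .
$$
We use two standard bounds for a sum $N$ of independent indicators with mean $m$:
\begin{equation}\label{mom}
\E(1+N)^a\le C_a(1+m)^a\quad(a\in\mathbb R),\qquad\E(N-m)^4\le m+3m^2 .
\end{equation}
The first follows from the Chernoff bounds.

Call a function $Z\ge1$ of $W_1,\dots,W_n$ \emph{stable} if changing one $W_i$ changes $Z$ by at most a factor $C$, and $\E Z^a\le C(\kappa,a)$ for every $a$. By \eqref{mom}, $Z_j$ and $K_j$ are stable, uniformly in $j$. So are sums and products of boundedly many stable variables.

\begin{Lemma}\label{l.2}
Let $Z$ be stable. Its conditional moments given any three of the $W_i$ are bounded. Moreover, for $i\ne l$,
$$
\E(Z\xi^i_{j,y}\,|\,W_i,W_l)\lesssim\lambda_{j,y}+\I(X_l=j,Y_l=y),\qquad\E(Z\xi^i_{j,y}\,|\,W_i)\lesssim\lambda_{j,y}.
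$$
\end{Lemma}

\Proof Replacing the conditioning variables by independent copies changes $Z$ by a bounded factor. This proves the first claim.

Fix $t$, put $\lambda=\lambda_{j,y}$, and write $N^{t,i}_{j,y}=N+\iota$. Here $N$ is the count in $I_t\setminus\{i,l\}$, and $0\le\iota\le\I(X_l=j,Y_l=y)$. If $\lambda\ge1$, the $t$th square in $\xi^i_{j,y}$ is at most $2(N-\E N)^2+2$, and we apply the Cauchy--Schwarz inequality and \eqref{mom}. If $\lambda<1$, the square is at most $2N^2+2\iota+\lambda$, and $1+N$ is stable. Summing over the indices $m$ that can contribute to $N$, we get
$$
\E(ZN^2|W_i,W_l)=\sum_m\PP(X_m=j)\,\E(ZN\,|\,W_i,W_l,X_m=j)\lesssim\lambda .
$$
This proves the first inequality. The second follows by averaging over $W_l$. \QED

Let $G=\sum_{J\ne\emptyset}G_J$ be the Hoeffding decomposition, and put $U:=\sum_JG_J/|J|$.

For $i\in I_t$, the statistic $F_t$ is the sum of a term that does not involve $X_i$ and of $\nabla_{Y_i}f_t(N_j^{t,i})$ taken at $j=X_i$. Let $\alpha_i^t(j):=\E\nabla_{Y_i}f_t(N^{t,i}_j)$, and let $\alpha^t_i:=0$ for $i\notin I_t$. Then
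\begin{equation}\label{lin}
\E(F_t|X_i)=\alpha_i^t(X_i)+\mathrm{const}.
\end{equation}
Hence the variables $\psi_i:=\sum_t|\alpha_i^t(X_i)-\alpha_i^t(X_i')|$ satisfy $\sum_i\E\psi_i^2\lesssim S^2$.

\begin{Lemma}\label{l.3}
For $H\in\{G,U\}$ and $i\ne l$,
\begin{align}
|\Delta_iH|&\lesssim\delta\sum_{j\in W_i}Z_j^2,\label{d1}\\
|\Delta_i\Delta_lH|&\lesssim\sum_{j\in W_i\cap W_l}Z_j^3\,e_{Y_iY_l}(\lambda_j),\label{d2}\\
|\Delta_iH|&\lesssim\psi_i+\sum_{j\in W_i}Z_j^3\sum_ye_{Y_iy}(\lambda_j)\sqrt{\xi^i_{j,y}}.\label{d3}
\end{align}
\end{Lemma}

\Proof First let $H=G$. It is enough to treat each $F_t$, with $i,l\in I_t$. The bound \eqref{d1} follows from the first part of \eqref{diff}. Up to terms that omit $X_i$ or $X_l$,
\begin{equation}\label{pair}
F_t\quad\text{equals}\quad\sum_j\I(X_i=X_l=j)\,\nabla_{Y_i}\nabla_{Y_l}f_t(N_j^{t,i,l}),
\end{equation}
where $N_j^{t,i,l}$ are the counts in $I_t\setminus\{i,l\}$. So \eqref{d2} follows from the second part of \eqref{diff}.

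For \eqref{d3}, let $x=N^{t,i}_j$, and let $(x^*,Z_j^*)$ be an independent copy of $(x,Z_j)$. Join $x$ to $x^*$ by a shortest lattice path and apply \eqref{diff} along it. This gives
$$
|\nabla_{Y_i}f_t(x)-\nabla_{Y_i}f_t(x^*)|\lesssim(Z_jZ_j^*)^3\sum_ye_{Y_iy}(\lambda_j)|x_y-x_y^*| .
$$
Average over the copy, using the Cauchy--Schwarz inequality and $\E((x_y-x_y^*)^2|X)\le\xi^i_{j,y}$. This bounds $|\nabla_{Y_i}f_t(x)-\alpha_i^t(j)|$ and proves \eqref{d3}.

Now let $H=U$. Form $X^{(u)}$ from $X$ by keeping each coordinate with probability $u$ and resampling it otherwise, independently. The coordinates in which differences are taken are always kept. Checking on each $G_J$, we find
$$
\Delta_iU=\int_0^1\E\big(\Delta_iG(X^{(u)})\,\big|\,X,X'\big)du,\qquad
\Delta_i\Delta_lU=\int_0^1u\,\E\big(\Delta_i\Delta_lG(X^{(u)})\,\big|\,X,X'\big)du .
$$
Given $X$, the count $N^t_{j,y}(X^{(u)})$ is a sum of independent indicators. Its mean is within $2$ of $uN^t_{j,y}+(1-u)\E N^t_{j,y}$. So \eqref{mom} gives $\E(Z_j(X^{(u)})^6|X)\lesssim Z_j^6$. For $N=N^{t,i}_{j,y}$, with only the coordinate $i$ always kept,
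$$
\E\big((N(X^{(u)})-\E N)^2\,\big|\,X\big)\le(N-\E N)^2+N+\E N\lesssim\xi^i_{j,y},
$$
because the integer $N$ is at most $2\E N+4(N-\E N)^2$. Thus $\E(\xi^i_{j,y}(X^{(u)})|X)\lesssim\xi^i_{j,y}$. By H\"older's inequality, all three bounds pass from $G$ to $U$. \QED

\begin{Lemma}\label{l.4}
The following inequalities hold, the last one when $\Var G>0$:
$$
\sum_i\E(\Delta_iG)^2\lesssim S^2,\qquad\E G^4\lesssim S^2(S^2+\delta^2),\qquad d(G)\lesssim\frac{\delta S}{\Var G}.
$$
\end{Lemma}

\Proof Denote
$$
\beta_i:=\psi_i^2+\sum_{j\in W_i}\sum_y\lambda_{j,y}\,e_{Y_iy}(\lambda_j)^2,\qquad
\gamma_{il}:=\sum_{j\in W_i\cap W_l}e_{Y_iY_l}(\lambda_j).
$$
Since $\sum_{i:Y_i=y}\PP(j\in W_i)\le2\lambda_{j,y}$, the relations \eqref{ee} give
\begin{equation}\label{bg}
\sum_i\E\beta_i\lesssim S^2,\qquad\gamma_{il}\lesssim\delta,\qquad
\sum_{l:\,l\ne i}\E(\gamma_{il}|W_i)\lesssim\delta,\qquad\sum_{i\ne l}\E\gamma_{il}^2\lesssim\Omega^2 .
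\end{equation}
By \eqref{d3} and Lemma~\ref{l.2}, $\E((\Delta_iH)^2|W_i)\lesssim\beta_i$ for $H\in\{G,U\}$. This proves the first inequality of the lemma, and the same inequality for $U$.

\emph{Step 1: three concentrated sums.} Put
$$
\Gamma_1:=\sum_i\Delta_iG\,\Delta_iU,\qquad\Gamma_2:=\sum_i\Delta_iG\,|\Delta_iU|,\qquad\Gamma_3:=\sum_i|\Delta_iG\,\Delta_iU| .
$$
We claim that
\begin{equation}\label{VG}
\Var\Gamma_m\lesssim\delta^2S^2,\qquad m=1,2,3 .
\end{equation}
Apply the Efron--Stein inequality to the independent variables $W_l$. A summand with $i\ne l$ depends on $W_l$ only through $X_l$. Since $X_l$ and its replacement are exchangeable, we obtain
$$
\Var\Gamma_m\lesssim\sum_l\E(\Delta_lG\,\Delta_lU)^2+\max_{H,H'\in\{G,U\}}\sum_l\E\Big(\sum_{i:\,i\ne l}|\Delta_i\Delta_lH'|\,|\Delta_iH|\Big)^2 .
$$
In the first sum, use \eqref{d1} for one factor and \eqref{d3} for the other, and condition on $W_l$. By Lemma~\ref{l.2} the sum is at most $C\delta^2\sum_l\E\beta_l\lesssim\delta^2S^2$.

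For the second sum, \eqref{d2} and \eqref{ee} give
$$
\sum_{i:\,i\ne l}|\Delta_i\Delta_lH'|\lesssim\delta\sum_{j\in W_l}Z_j^3K_j .
$$
By the Cauchy--Schwarz inequality with weights $|\Delta_i\Delta_lH'|$, the second sum is at most
$$
C\delta\sum_{i\ne l}\E\Big[|\Delta_i\Delta_lH'|\,(\Delta_iH)^2\sum_{j\in W_l}Z_j^3K_j\Big].
$$
Insert \eqref{d2} and \eqref{d3}, and condition on $W_i,W_l$. At most four letters are then involved, so the product of all factors $Z_j$ and $K_j$ is bounded by one stable variable. By Lemma~\ref{l.2} and \eqref{bg}, the last expression is at most
$$
C\delta\sum_{i\ne l}\E\big[\gamma_{il}(\beta_i+\gamma_{il}^2)\big]\lesssim\delta^2S^2 .
$$
The term $\gamma_{il}^2$ accounts for the indicator in Lemma~\ref{l.2}. This proves \eqref{VG}.

\emph{Step 2: the fourth moment.} Let $\E_i$ denote integration over $X_i$. By the definition of $U$, we have $G=\sum_i(U-\E_iU)$. Exchanging $X_i$ and $X_i'$, we get for every continuous $g$
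\begin{equation}\label{ibp}
\E\,Gg(G)=\frac12\sum_i\E\big[\Delta_iU\,\Delta_i(g(G))\big].
\end{equation}
Take $g(w)=w^3$ and use $|\Delta_i(G^3)|\le\frac32|\Delta_iG|(G^2+(G^i)^2)$. This gives $\E G^4\le\frac32\E G^2\Gamma_3$, and so $\E G^4\le\frac94\E\Gamma_3^2$. Since $\E\Gamma_3\lesssim S^2$, the second inequality of the lemma follows from \eqref{VG}.

\emph{Step 3: Stein's method.} Divide $G$ and $U$ by $\sqrt{\Var G}$, so that $\Var G=1$. Then $\E\Gamma_1=2$ by \eqref{ibp}, and $\E\Gamma_2=0$ by antisymmetry. Let $\Phi$ be the standard normal distribution function, and let $g$ be the bounded solution of
$$
g'(w)-wg(w)=\I(w\le x)-\Phi(x).
$$
By \cite[Lemma 2.3]{CGS}, $|g'|\le1$, $|wg(w)|\le1$, and $wg(w)$ is nondecreasing. Thus $\Psi(w):=wg(w)+\I(w>x)$ is nondecreasing, $|\Psi|\le2$, and $|g'(w)-g'(w')|\le|\Psi(w)-\Psi(w')|$. Consequently
$$
|\Delta_i(g(G))-g'(G)\Delta_iG|\le\Delta_iG\;\Delta_i(\Psi(G)).
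$$
Using \eqref{ibp}, and then exchanging $X_i$ and $X_i'$ in the last sum, we obtain
\begin{align*}
|\PP(G\le x)-\Phi(x)|&\le\E\Big|1-\frac{\Gamma_1}2\Big|+\frac12\sum_i\E\big[|\Delta_iU|\,\Delta_iG\,\Delta_i(\Psi(G))\big]\\
&=\E\Big|1-\frac{\Gamma_1}2\Big|+\E\,\Psi(G)\Gamma_2\le\frac12\sqrt{\Var\Gamma_1}+2\sqrt{\Var\Gamma_2}.
\end{align*}
Undoing the normalization and applying \eqref{VG} gives the third inequality. \QED

\begin{Lemma}\label{l.5}
For every basic statistic $F$,
$$
\sum_{j:\,\max(p_j,q_j)\le2/3}\omega_j^2\ \lesssim\ \Var F-\tau^2(F)\ \lesssim\ \Omega^2 .
$$
\end{Lemma}

\Proof The middle expression is the total variance of the Hoeffding components of order at least two. It is at most $\sum_{i<l}\E(\Delta_i\Delta_lF)^2$, which is $O(\Omega^2)$ by \eqref{d2}, Lemma~\ref{l.2} and \eqref{bg}.

For the lower bound, fix $i\ne l$ in the index set of $F$. Put $u_j=\PP(X_i=j)$ and $v_j=\PP(X_l=j)$. By \eqref{pair}, the component indexed by $\{i,l\}$ is
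$$
\sum_j\theta_j\big(\I(X_i=j)-u_j\big)\big(\I(X_l=j)-v_j\big),
$$
where $\theta_j$ is the expectation of the second difference in \eqref{pair}. By \eqref{diff}, all $\theta_j$ have the same sign, and
$$
|\theta_j|\gtrsim e_{Y_iY_l}(\lambda_j)\,\E Z_j^{-3}\gtrsim e_{Y_iY_l}(\lambda_j).
$$
The variance of the component is
$$
\sum_j\theta_j^2u_j(1-u_j)v_j(1-v_j)+\sum_{j\ne j'}\theta_j\theta_{j'}u_ju_{j'}v_jv_{j'},
$$
and the second sum is nonnegative. Each combination of labels occurs for at least $cn^2$ pairs $\{i,l\}$. Summing over the pairs and using \eqref{ee} completes the proof. \QED

\begin{Lemma}\label{l.6}
Let $g_k(t):=-\ell'(t)=(1-(1-t)^k)/t$ and $b_k(u,v):=\int_v^ug_k(t)\,dt+(u-v)g_k(u)$. Then
\begin{equation}\label{tau}
\tau^2(\tD_n)=\frac{\Var_\p b_k(p_j,q_j)}{n_1}+\frac{\Var_\q b_k(q_j,p_j)}{n_0},
\end{equation}
and the same formula holds for $\tD_A$ with $h$ in both denominators. For positive $\p,\q$ we have $\sigma^2\asymp\chi^2$, with constants depending only on $\pi$. If $p_j,q_j\ge1/n$ for all $j$, then for $F\in\{\overline D_n,\tD_n\}$
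\begin{equation}\label{dense}
\tau^2(F)+\Omega^2\gtrsim\frac{\chi^2}n+\frac r{n^2}\ge\frac{nD+r}{n^2}.
\end{equation}
\end{Lemma}

\Proof By \eqref{mean}, the summand of a letter with probabilities $(p_j,q_j)=(u,v)$ has expectation $(u-v)(\ell(v)-\ell(u))$. The derivative of this polynomial in $u$ is $b_k(u,v)$. For any function $\varphi$,
$$
\frac{d}{du}\E\varphi(\mathrm{Bin}(\nu,u))=\nu\,\E\nabla\varphi(\mathrm{Bin}(\nu-1,u)).
$$
So in \eqref{lin} we have $\alpha_i(j)=b_k(p_j,q_j)/\nu_1$ when $Y_i=1$, and symmetrically when $Y_i=0$. This proves \eqref{tau} and its analogue for $\tD_A$.

Let $\chi_1^2:=\sum_j(p_j-q_j)^2/p_j$. Under $\p$, the sequence $1-q_j/p_j$ has mean zero and variance $\chi_1^2$. Both it and $\ln(p_j/q_j)$ are increasing functions of $p_j/q_j$, so $\Var_\p b(p_j,q_j)\ge\chi_1^2$. On the other hand, $|\ln(u/v)|\le|u-v|/\sqrt{uv}$ gives $u\,b(u,v)^2\le2(u-v)^2(1/u+1/v)$. By symmetry, $\sigma^2\asymp\chi^2$.

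Now let $p_j,q_j\ge1/n$ for all $j$. Then $\omega_j\ge\rho(\lambda_j)/(2n)$, and in particular $\Omega^2\ge r/(4n^2)$. The covariance of $b_k(p_j,q_j)$ and $1-q_j/p_j$ under $\p$ equals
$$
\sum_j(p_j-q_j)b_k(p_j,q_j)\ge\sum_j(p_j-q_j)^2g_k(p_j)\gtrsim\chi_1^2 .
$$
By the Cauchy--Schwarz inequality, $\Var_\p b_k(p_j,q_j)\gtrsim\chi_1^2$. Together with the symmetric bound, this proves \eqref{dense} for $\tD_n$.

To pass to $\overline D_n$, put $\varphi_j:=\bar f(N_j)-\tilde f(N_j)$. Each $\E(\varphi_j|X_i)$ is an affine function of $\I(X_i=j)$. With $u_j=\PP(X_i=j)$, any numbers $\theta_j$ satisfy
$$
\Var\sum_j\theta_j\I(X_i=j)=\frac12\sum_{j\ne j'}u_ju_{j'}(\theta_j-\theta_{j'})^2\le2\sum_j\theta_j^2u_j(1-u_j).
$$
Therefore, by \eqref{close} and \eqref{mom},
$$
\tau^2(\overline D_n-\tD_n)\le2\sum_j\tau^2(\varphi_j)\le2\sum_j\E\varphi_j^2\lesssim\frac1{n^2}\sum_j\rho(\lambda_j)^2\lesssim\Omega^2 .
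$$
Since $\tau(\cdot)$ is a seminorm, \eqref{dense} follows for $\overline D_n$. \QED

\end{document}
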